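\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,amsfonts}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\BA}{\mathbf{A}}
\newcommand{\BC}{\mathbf{C}}
\newcommand{\BM}{\mathbf{M}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\sq}{\mathsf{q}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
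\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{The limiting spectrum of polynomials in half-heavy tailed Wigner and overlapping Sample Covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an arbitrary self-adjoint polynomial in independent Wigner matrices and in the projections onto finitely many macroscopic blocks of coordinates. Polynomials in overlapping Sample Covariance matrices are a special case. The entries are centred, have variance one and are regularly varying with index $\alpha\in(2,4)$, so the norms of the matrices diverge and strong convergence fails. We prove that for $2+\frac{2}{k+1}<\alpha<2+\frac2k$ the spectrum nevertheless converges, locally and in probability, to a deterministic set. This set is described by free semicircular operators glued along weighted trees with at most $k$ edges, and it depends on the law of the entries only through $k$. We also obtain the density of the eigenvalues that enter the gaps, a Poisson limit for power tails at the critical indices, and a Central Limit Theorem for resolvent traces. Each index $2+\frac2k$ is critical for some polynomial, and a single polynomial can have infinitely many transitions.
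\end{abstract}

\section{Introduction}

This paper concerns the spectrum of the random matrix
\begin{equation}\label{eq:model}
H_N:=p(W_1,\dots,W_d,Q_1,\dots,Q_r),
\end{equation}
where $W_1,\dots,W_d$ are independent $N\times N$ Wigner matrices with entries distributed as $x/\sqrt N$, the $Q_c$ project onto blocks of coordinates of size proportional to $N$, and $p$ is a self-adjoint noncommutative polynomial. We are mainly interested in the half-heavy tailed case, in which $x$ is centred, has variance one and is regularly varying with index $2<\alpha<4$.

An off-diagonal block of a Wigner matrix has i.i.d.\ entries. Hence \eqref{eq:model} covers polynomials in the Sample Covariance matrices of overlapping submatrices of one data matrix. Such expressions arise when subsamples are compared, or combined because some of the data are missing.

Malysheva \cite{Mal23}, building on \cite{BGM16,LM22}, proved a Central Limit Theorem on the scale $N^{1-\alpha/4}$ for the resolvent traces of overlapping half-heavy tailed Sample Covariance matrices. She pointed out that the passage to analytic test functions made in \cite{BS04} is unavailable in this case. That passage rests on the absence of eigenvalues outside the limiting support \cite{BS98}, whereas here the largest eigenvalues diverge \cite{ABP09}. The stray eigenvalues are numerous enough to be visible in the covariance kernel \cite{LM22}. We ask where they are. Which gaps of the limiting support remain empty, and how many eigenvalues fall into the others?

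For light tails the answer is the strong convergence theorem: all gaps remain empty, and the spectrum converges to that of the same polynomial in free semicircular elements. This was proved by Haagerup and Thorbj\o rnsen \cite{HT05} for Gaussian matrices. It was extended to Wishart matrices in \cite{CD07}, to Wigner matrices with four moments by Anderson \cite{And13}, and to more general models in \cite{BC17,BBH23,BH24}.

Below four moments, the results known to us treat particular matrices. The smallest eigenvalue of a Sample Covariance matrix converges to the lower edge under finite variance alone \cite{Tik15}; see \cite{BLX23} for its fluctuations. The largest eigenvalue at $\alpha=4$ is studied in \cite{Dia23,Han25}. The closest work is that of Li, Lin, Liu, Xie and Zhao \cite{LLLXZ26} on the extreme eigenvalues of sample correlation matrices. They found transitions at the indices $2+2/k$, with Poisson limits, caused by $k$ large entries in one column.

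We answer the question for every polynomial. We define closed sets
\[
\cS_0\subseteq\cS_1\subseteq\cS_2\subseteq\dots\subseteq\cS_\infty,
\]
which do not depend on the law of $x$. The first is the light-tailed limit, and $\cS_k$ is built from weighted trees with at most $k$ edges. If $2+\frac2{k+1}<\alpha<2+\frac2k$, the spectrum of $H_N$ converges in probability to $\cS_k$. The convergence is local: we say nothing about eigenvalues that escape to infinity. For $1\le j\le k$, a small neighbourhood of a point of $\cS_j\setminus\cS_{j-1}$ contains $N^{1-j(\alpha/2-1)+o(1)}$ eigenvalues, and we compute their limiting distribution. The gaps of $\cS_\infty$ stay empty for every centred law of variance one with $\Prob(|x|>t)=o(1/(t^2\log t))$. Trees with one edge also govern the fluctuations, which extends the Central Limit Theorems of \cite{BGM16,Mal23} to all polynomials.

Our method starts from a familiar decomposition of each matrix into a light part and a sparse part, with resampling at the large entries; see \cite{BoC14,Agg19,BLX23}. For the light part we use \cite{BBH23,BH24}. A bounded perturbation of fixed rank could then be treated by linearization, as in \cite{BBC21}. Here both the rank and the norm of the sparse part grow like powers of $N$. The polynomial multiplies every $o(1)$ error from the light part by powers of this norm. Linearization alone does not remove the difficulty, because the spectral parameter occupies only one corner of the linearized matrix.

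The main observation is that, for a minimal linearization, the relevant block of the limiting resolvent is \emph{strictly} monotone in the spectral parameter. The reason is that free semicircular elements satisfy no polynomial relation. Every error can therefore be exchanged for a small shift of the spectral parameter, however large the entries are. Minimal symmetric realizations are classical \cite{HMV06}, and they were used to prove local laws for light-tailed matrices in \cite{EKN20}.

Section \ref{sec:results} defines the model and states the results. Section \ref{sec:main} identifies the limiting spectrum. We separate the large entries in Subsection \ref{sec:trunc} and study the remaining matrices in Subsection \ref{sec:light}. We construct the linearization in Subsection \ref{sec:lin}, use it in Subsection \ref{sec:dec} to decouple the clusters of large entries, and count these clusters in Subsection \ref{sec:limit}. Section \ref{sec:count} counts the eigenvalues in the gaps, Section \ref{sec:clt} proves the Central Limit Theorem, and Section \ref{sec:ex} treats two examples. The light-tailed estimates are collected in the Appendix.

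\section{Matrix Model, Notations and Main Results}\label{sec:results}

An event holds \emph{with high probability} if its probability tends to $1$. It holds \emph{with overwhelming probability} if its complement has probability $O(N^{-D})$ for every $D$. We write $\preceq$ for the order on Hermitian matrices, and $\mu(g)$ for $\int g\,d\mu$.

\begin{definition}[Entries]
Throughout, $x$ is a real or complex random variable with $\Exp x=0$ and $\Exp|x|^2=1$. It is regularly varying with index $\alpha$ if $\Prob(|x|>ht)/\Prob(|x|>t)\to h^{-\alpha}$ as $t\to\infty$, for every $h>0$. In that case we put
\[
\kappa_N:=N\,\Prob(|x|>\sqrt N)=N^{1-\alpha/2+o(1)}.
\]
\end{definition}

\begin{definition}[Matrix model]\label{def:model}
Let $\W=(W_1,\dots,W_d)$ be independent Hermitian $N\times N$ matrices with zero diagonal, whose entries above the diagonal are independent copies of $x/\sqrt N$. Let $V_1,\dots,V_r$ be a deterministic partition of $\{1,\dots,N\}$ with $|V_c|/N\to\gamma_c>0$. An index $i\in V_c$ has colour $c(i):=c$, and $Q_c$ is the coordinate projection onto $V_c$.
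\end{definition}

A \emph{polynomial} will mean a noncommutative polynomial, with coefficients in some $M_m(\C)$, in self-adjoint variables $\sw_1,\dots,\sw_d$ and mutually orthogonal projections $\sq_1,\dots,\sq_r$ with sum $1$. Let $V$ be a finite or countable coloured set, and let $\bw=(w_1,\dots,w_d)$ be bounded self-adjoint operators on $\ell^2(V)$. We write $f(\bw)$ for the operator on $\C^m\otimes\ell^2(V)$ obtained by substituting $w_l$ for $\sw_l$ and the projection onto colour $c$ for $\sq_c$. We fix a self-adjoint polynomial $p$, put $H_N:=p(\W)$, and let $\Xi_N$ be the counting measure of the eigenvalues of $H_N$.

\begin{remark}
Let $X$ be a $P\times n$ matrix of independent copies of $x$, and let $N=P+n$. Then $X/\sqrt N$ is a block of $W_1$. If $X^{[i]}$ is the submatrix with rows $\mathcal P_i$ and columns $\mathcal Q_i$, then $X^{[i]}X^{[i]*}/N$, padded with zeros, equals $Q_{\mathcal P_i}W_1Q_{\mathcal Q_i}W_1Q_{\mathcal P_i}$, where $Q_{\mathcal P}$ projects onto the coordinates in $\mathcal P$. This is the overlapping model of \cite{Mal23} up to normalisation. The colours are the nonempty cells of the partition generated by the sets $\mathcal P_i$ and $\mathcal Q_i$ and by the division into rows and columns, and we require them to have positive limiting densities.
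\end{remark}

\begin{definition}[Trees]\label{def:trees}
A marked tree $T$ is a finite tree in which every vertex has a colour and every edge has a label in $\{1,\dots,d\}$ and a positive weight. Its number of edges is $|T|$.

The completion $\widehat T$ is obtained as follows. Give every vertex one new child for each pair $(l,c)$. This child has colour $c$ and is attached by an edge of label $l$ and weight $\sqrt{\gamma_c}$. Do the same for the new vertices, and continue indefinitely.

Let $w^T_l$ be the weighted adjacency operator of the edges of $\widehat T$ with label $l$, and put $H_T:=p(\bw^T)$. For $k\in\{0,1,\dots,\infty\}$, define
\[
\cS_k:=\overline{\bigcup_{|T|\le k}\spec H_T}\subseteq\R .
\]
\end{definition}

Let $\TT_c$ be the completion of a single vertex $o_c$ of colour $c$. Let $\bs$ be the tuple of adjacency operators on the disjoint union of $\TT_1,\dots,\TT_r$, and let $\langle f\rangle_c$ be the $(o_c,o_c)$ block of $f(\bs)$. This is the usual Fock space model \cite{Shl99}. The state $\sum_c\gamma_c\langle\cdot\rangle_c$ is a faithful trace, under which the $s_l$ are standard semicircular, free from each other and from the projections. Thus $\cS_0=\spec p(\bs)$ is the light-tailed limit.

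The operator $H_T$ is a finite rank perturbation of an operator with spectrum in $\cS_0$. Its spectrum outside $\cS_0$ is therefore discrete. We denote by $\mu_T$ the counting measure of its eigenvalues on $\R\setminus\cS_0$. They are the zeros of the finite determinant \eqref{eq:det} below.

\begin{theorem}[Limiting spectrum]\label{thm:main}
Let $k\in\{0,1,\dots,\infty\}$, and suppose that, as $t\to\infty$,
\begin{equation}\label{eq:tail}
\begin{cases}
t^{2+\frac2{k+1}}\,\Prob(|x|>t)\to0&\text{if }k<\infty,\\
t^2\log t\;\Prob(|x|>t)\to0&\text{if }k=\infty.
\end{cases}
\end{equation}
\begin{enumerate}
\item Every compact set disjoint from $\cS_k$ contains, with high probability, no eigenvalue of $H_N$.
\item If $k\ge1$, suppose also that $x$ is regularly varying, with index $\alpha<2+\frac2k$ when $k<\infty$ and $\alpha=2$ when $k=\infty$. Then every open set that meets $\cS_k$ contains, with high probability, an eigenvalue of $H_N$.
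\end{enumerate}
\end{theorem}

Both parts apply when $x$ is regularly varying with $2+\frac2{k+1}<\alpha<2+\frac2k$. Together they give
\[
\|g(H_N)\|\xrightarrow{\ \Prob\ }\sup_{\cS_k}|g|
\]
for every continuous $g$ vanishing at infinity. Taking $p=f^*f$, they also show that the least singular value of any polynomial $f(\W)$ converges in probability to $(\min\cS_k)^{1/2}$.

To count eigenvalues, define a measure $\nu_k$ on marked trees with $k$ edges by
\[
\int\psi\,d\nu_k:=\frac1{(k+1)!}\sum_{\mathbf t}\prod_{v=0}^k\gamma_{c(v)}\int_{(0,\infty)^k}\psi(\mathbf t,h)\prod_{e}\alpha h_e^{-\alpha-1}\,dh_e .
\]
Here $\mathbf t$ runs over the trees on $\{0,\dots,k\}$ with coloured vertices and labelled edges, and $h$ is the vector of weights.

\begin{theorem}[Eigenvalues in the gaps]\label{thm:count}
Let $x$ be regularly varying with index $\alpha>2$, and let $1\le k<\infty$. On $\R\setminus\cS_{k-1}$, the measure $\rho_k:=\int\mu_T\,\nu_k(dT)$ is locally finite and has support $\cS_k\setminus\cS_{k-1}$. The following limits hold in the vague topology on $\R\setminus\cS_{k-1}$.
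\begin{enumerate}
\item If $N\kappa_N^k\to\infty$, then $\Xi_N/(N\kappa_N^k)\to\rho_k$ in probability.
\item If $N\kappa_N^k\to\lambda\in(0,\infty)$, then $\Xi_N$ converges in distribution to $\sum_{T\in\Pi}\mu_T$, where $\Pi$ is a Poisson process of trees with intensity $\lambda\nu_k$.
\end{enumerate}
\end{theorem}

The second case occurs when $\Prob(|x|>t)\sim\lambda^{1/k}t^{-2-2/k}$. The proofs of these two theorems are unchanged if Hermitian matrices whose norms tend to zero in probability are added to the $W_l$. In particular, one may add i.i.d.\ real diagonal entries $x_{ii}/\sqrt N$ with $\Exp x_{ii}^2<\infty$.

For a tree $T$ with one edge, let $H_T^0$ be $H_T$ with the weight of that edge set to zero. For $z\in\C\setminus\R$ put
\[
\phi^p_T(z):=\Tr\big[(z-H_T)^{-1}-(z-H_T^0)^{-1}\big].
\]

\begin{theorem}[Central Limit Theorem]\label{thm:clt}
Let $x$ be regularly varying with index $2<\alpha<4$. The variables
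\[
\theta_N^p(z):=\frac{\Tr(z-p(\W))^{-1}-\Exp\Tr(z-p(\W))^{-1}}{\sqrt{N\kappa_N}},
\]
indexed by self-adjoint polynomials $p$ and $z\in\C\setminus\R$, converge in finite-dimensional distributions to a centred Gaussian family with $\theta^p(\bar z)=\overline{\theta^p(z)}$ and
\[
\Exp\,\theta^p(z)\theta^{\tilde p}(\tilde z)=\int\phi_T^p(z)\,\phi_T^{\tilde p}(\tilde z)\,\nu_1(dT).
\]
\end{theorem}

The transition at $\alpha=4$ is already present for one Sample Covariance matrix (see the remark in Section \ref{sec:ex}). The next result shows that all the others occur too.

\begin{proposition}\label{prop:ex}
\begin{enumerate}
\item Let $k\ge2$. Take colours $0,\dots,k$ with $\gamma_1=\dots=\gamma_k=y$, and put $X_a:=Q_aW_1Q_0$ and $X:=X_1+\dots+X_k$. Consider the following combination of overlapping Sample Covariance matrices:
\[
H_N=XX^*-\Big(k-\frac12\Big)\sum_{a=1}^kX_aX_a^*+Q_0 .
\]
If $y$ is small enough, then $\cS_k\setminus\cS_{k-1}$ contains a neighbourhood of $0$.
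\item Let $r=1$, $\sigma_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $\sigma_3=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$, and
\[
H_N=7\sigma_3\otimes 1+(\sigma_1+\tfrac12)\otimes W_1+(\sigma_1-\tfrac12)\otimes W_2 .
\]
Then $\dist(0,\cS_k)=3^{-k/2+O(\log k)}$ as $k\to\infty$. In particular, infinitely many of the sets $\cS_k$ are distinct.
\end{enumerate}
\end{proposition}

In the second example a gap around $0$ survives for every $\alpha>2$. It closes in infinitely many steps as $\alpha\downarrow2$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We show that the large entries form a forest, and that outside $\cS_0$ each component $T$ of this forest contributes the eigenvalues of $H_T$. The hypotheses of all three theorems imply the case $k=\infty$ of \eqref{eq:tail}, which we assume from now on.

\subsection{Truncation}\label{sec:trunc}

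Put $\omega(t):=\sup_{s\ge t}s^2\log s\;\Prob(|x|>s)$ and
\[
\eta_N:=\max\Big\{\omega(N^{1/4})^{1/4},\frac1{\log N}\Big\},\qquad h_N:=\frac{\eta_N}{\sqrt{\log N}},\qquad t_N:=h_N\sqrt N .
\]
Then $\eta_N\to0$ and $t_N=N^{1/2+o(1)}$. We index the entries by $e=(i,j,l)$ with $i<j$, and write $w_e=(W_l)_{ij}=x_e/\sqrt N$. An entry is \emph{large} if $|w_e|>h_N$. This has probability $\beta_N:=\Prob(|x|>t_N)$.

The large entries form a multigraph $\cG_N$ on $\{1,\dots,N\}$, in which $e$ joins $i$ to $j$ and has label $l$ and weight $|w_e|$. We write $\W=\BA+\BC$, where $\BC$ keeps the large entries and $\BA$ keeps the others.

\begin{lemma}\label{lem:graph}
We have $N\beta_N\to0$ and $\Exp|x|\one_{|x|>t_N}=o(N^{-1/2})$. With high probability $\cG_N$ is a forest. For each $\varepsilon>0$, with overwhelming probability it has at most $\varepsilon N$ edges and all its degrees are at most $\log N$.
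\end{lemma}

\begin{proof}
For large $N$ and $s\ge t_N$ we have $\Prob(|x|>s)\le4\eta_N^4/(s^2\log N)$. Hence $N\beta_N\le4\eta_N^2$ and $\Exp|x|\one_{|x|>t_N}\le8\eta_N^3(N\log N)^{-1/2}$.

The expected number of cycles, including double edges, is at most $\sum_{j\ge2}(dN\beta_N)^j\to0$. The number of edges is binomial with mean $o(N)$, so Chernoff's bound applies. Finally, a given degree exceeds $\log N$ with probability at most $(dN\beta_N)^{\log N}$.
\end{proof}

\subsection{Properties of the truncated matrices}\label{sec:light}

\begin{definition}[Admissible sequences]\label{def:adm}
For each $n$, let $\bw_n$ be a tuple of bounded self-adjoint operators over a coloured set, and let $I=I_n$ be a finite subset of that set. The sequence $(\bw_n,I_n)$ is admissible if, for every polynomial $f$,
\begin{gather}
\limsup_n\|f(\bw_n)\|\le\|f(\bs)\|,\label{eq:F1}\\
\Big\|f(\bw_n)_{II}-\bigoplus_{v\in I}\langle f\rangle_{c(v)}\Big\|\to0 .\label{eq:F2}
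\end{gather}
Here the subscript $II$ denotes compression to the sites in $I$.
\end{definition}

By \eqref{eq:F1} the operators are uniformly bounded. Admissibility is therefore preserved by perturbations of norm $o(1)$, and it suffices to check it on countably many polynomials.

\begin{lemma}\label{lem:light}
Let $I_N$ consist of the endpoints of the large entries and of two deterministic indices, chosen arbitrarily for each $N$. There are events $\Omega_N$ with $\Prob(\Omega_N^c)=O(N^{-3})$ such that $(\BA,I_N)$ is admissible along every sequence of outcomes taken from these events.
\end{lemma}

\begin{proof}
By a diagonal argument, it suffices to prove for each fixed $f$ that \eqref{eq:F1} and \eqref{eq:F2} hold up to any fixed error, with overwhelming probability.

If $e$ is not large, let $y_e:=x_e\one_{|x_e|\le N^{1/4}}$. If $e$ is large, let $y_e$ be a fresh sample from the law of $x\one_{|x|\le N^{1/4}}$ given $|x|\le t_N$. The $y_e$ are i.i.d.\ and independent of $I_N$, and their variance tends to $1$. With $z_e:=x_e\one_{N^{1/4}<|x_e|\le t_N}$ we have
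\[
x_e\one_{|x_e|\le t_N}=(y_e-\Exp y_e)+(z_e-\Exp z_e)-y_e\one_{e\text{ large}}+\Exp(y_e+z_e).
\]
After division by $\sqrt N$, the last three terms give matrices of arbitrarily small norm, with overwhelming probability.
\begin{itemize}
\item For the second term this is Lemma \ref{lem:BvH}, because $\Var z_e\to0$ and $h_N^2\log N\to0$.
\item The third matrix has norm at most $N^{-1/4}\log N$, by the bound on the degrees.
\item The fourth term equals $\beta_N\Exp y_e-\Exp x\one_{|x|>t_N}=o(N^{-1/2})$, so its matrix has norm $o(1)$.
\end{itemize}
We may thus replace $\BA$ by the tuple $\BA'$ with entries $(y_e-\Exp y_e)/\sqrt{N\Var y_e}$. For $\BA'$, the bound \eqref{eq:F1} is Lemma \ref{lem:strong}.

For \eqref{eq:F2}, fix $0<\varepsilon<1/2$ and condition on $I_N$. By Lemma \ref{lem:graph} we may assume that $I_N$ lies in a set $I'$ with $|I'\cap V_c|=\lfloor\varepsilon|V_c|\rfloor$ for all $c$. Split each colour in two according to membership of $I'$, and call the colours inside $I'$ special. Let $\mathsf e$ be the sum of their projections. Apply Lemma \ref{lem:strong}, with these $2r$ colours, to
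\[
\tilde f:=\mathsf e\Big(f-\sum_c\langle f\rangle_c\,\sq_c\Big)\mathsf e .
\]

It remains to bound $\tilde f$ on the trees with $2r$ colours. Delete every edge from a parent to a special child, and multiply the other weights by $(1-\varepsilon)^{-1/2}$. This changes each adjacency operator by $O(\sqrt\varepsilon)$ in norm. Every special vertex is now the root of its own copy of some $\TT_c$, which contains no other special vertex. So $\tilde f$ vanishes on the modified operators, and its norm on the original ones is $O(\sqrt\varepsilon)$. Since $\varepsilon$ is arbitrary, the proof is complete.
\end{proof}

Any asymptotic statement valid for all admissible sequences holds uniformly on $\Omega_N$. Otherwise we could choose a sequence of outcomes that violates it.

\subsection{Linearization}\label{sec:lin}

\begin{lemma}\label{lem:lin}
There exist finite-dimensional Hilbert spaces $K_c$, invertible Hermitian operators $J_c$ on $K_c$, and maps $b_c:\C^m\to K_c$ and $a_l^{cc'}=(a_l^{c'c})^*:K_{c'}\to K_c$ with the following properties. Given a tuple $\bw$ over a coloured set $V$, put $J:=\bigoplus_vJ_{c(v)}$ and $b:=\bigoplus_vb_{c(v)}$, and define operators on $\bigoplus_{v\in V}K_{c(v)}$ by
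\[
a(\bw)_{vv'}:=\sum_l(w_l)_{vv'}\,a_l^{c(v)c(v')},\qquad\Lambda(\bw):=J-a(\bw).
\]
\begin{enumerate}
\item $\Lambda(\bw)$ is invertible, its inverse is a fixed polynomial in $\bw$, and $p(\bw)=b^*\Lambda(\bw)^{-1}b$.
\item Let $U(\bw):=\Lambda(\bw)^{-1}b$. If $0\ne\zeta\in K_c$, then $U(\bs)^*(\zeta\otimes e_{o_c})\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the Hankel construction of a minimal realization, adapted to the projections. The algebra $\mathcal A$ of scalar polynomials has a basis of \emph{paths}
\[
\pi=\sq_{c_0}\sw_{l_1}\sq_{c_1}\cdots\sw_{l_j}\sq_{c_j},\qquad j\ge0 .
\]
Write $p=\sum_\pi p_\pi\otimes\pi$, so that $p_{\pi^*}=p_\pi^*$. The product of two paths is a path or zero. With the convention $p_0=0$, the formula
\[
[\pi\otimes\xi,\pi'\otimes\xi']:=\xi^*p_{\pi^*\pi'}\,\xi'
\]
defines a Hermitian form on $\mathcal A\otimes\C^m$, which may be indefinite. Left multiplication by $\sw_l$ or $\sq_c$ is symmetric for this form. It therefore acts on the quotient $K$ of $\mathcal A\otimes\C^m$ by the radical of the form. Paths of length greater than $\deg p$ lie in the radical. Hence $K$ is finite-dimensional, and such paths act on $K$ as zero.

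The spaces $K_c:=\sq_cK$ are mutually orthogonal for the form, which is nondegenerate on each of them. Choose any inner product on $K_c$, and define $J_c$ and $a_l^{cc'}$ by
\[
\langle\zeta,J_c\zeta'\rangle=[\zeta,\zeta'],\qquad\langle\zeta,a_l^{cc'}\zeta'\rangle=[\zeta,\sw_l\zeta'].
\]
For a path $\pi$ starting with colour $c_0$, let $u_\pi:\C^m\to K_{c_0}$ send $\xi$ to the class of $\pi\otimes\xi$. Put $b_c:=J_cu_{\sq_c}$.

The map $J_c^{-1}a_l^{cc'}$ is multiplication by $\sq_c\sw_l\sq_{c'}$. Thus $J^{-1}a(\bw)$ is nilpotent, and
\[
\Lambda(\bw)^{-1}=\sum_{j=0}^{\deg p}\big(J^{-1}a(\bw)\big)^jJ^{-1},\qquad U(\bw)=\sum_\pi u_\pi\otimes\pi(\bw).
\]
Since $b_{c_0}^*u_\pi=p_\pi$, part 1 follows.

For part 2, we have
\[
U(\bs)^*(\zeta\otimes e_{o_c})=\sum_{\pi:\,c_0=c}u_\pi^*\zeta\otimes\pi(\bs)^*e_{o_c}.
\]
Let $v$ be the vertex of depth $j$ reached from $o_c$ by the steps $(l_1,c_1),\dots,(l_j,c_j)$. Then $\pi(\bs)^*e_{o_c}$ is a positive multiple of $e_v$ plus a vector supported at smaller depths. These vectors are therefore linearly independent. If the sum vanishes, $\zeta$ is orthogonal to the ranges of all the $u_\pi$ with $c_0=c$. These ranges span $K_c$, so $\zeta=0$.
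\end{proof}

For $z\notin\spec p(\bw)$, put $R(z):=(z-p(\bw))^{-1}$. The Schur complement formula gives
\[
L_\bw(z):=\begin{pmatrix}z&b^*\\b&\Lambda(\bw)\end{pmatrix},\qquad
L_\bw^{-1}=\begin{pmatrix}R&-RU^*\\-UR&G_\bw\end{pmatrix},\qquad
G_\bw:=\Lambda^{-1}+URU^* .
\]
For any $z$, the kernels of $L_\bw(z)$ and $z-p(\bw)$ have the same dimension, and one operator is invertible exactly when the other is.

Let $M_c(z)$ be the $(o_c,o_c)$ block of $G_\bs(z)$. It is analytic off $\cS_0$. With $\hat\zeta:=U(\bs)^*(\zeta\otimes e_{o_c})$, we have, for real $E\notin\cS_0$ and non-real $z$,
\begin{equation}\label{eq:mono}
\langle\zeta,M_c'(E)\zeta\rangle=-\|R(E)\hat\zeta\|^2,\qquad
\Im\langle\zeta,M_c(z)\zeta\rangle=-\Im z\,\|R(z)\hat\zeta\|^2 .
\end{equation}
By part 2 of Lemma \ref{lem:lin}, both forms are definite. This is the strict monotonicity on which the proof rests. For a finite set $I$ of sites we write $\BM:=\bigoplus_{v\in I}M_{c(v)}$.

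\begin{lemma}\label{lem:res}
Let $(\bw_n,I_n)$ be admissible, let $Z\subset\C\setminus\cS_0$ be compact, and put $\Gamma_n:=(G_{\bw_n})_{II}$. For large $n$, the operators $L_{\bw_n}^{-1}$ exist and are uniformly bounded on $Z$. Moreover,
\[
\sup_Z\big(\|\Gamma_n-\BM\|+\|\Gamma_n'-\BM'\|\big)\to0 .
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:F1} to polynomials in $p$. By the Weierstrass theorem, $\|g(p(\bw_n))\|\to0$ for every continuous $g$ vanishing on $\cS_0$. Hence $\spec p(\bw_n)$ eventually lies in a compact neighbourhood of $\cS_0$ in $\R$ that is disjoint from $Z$. This gives the first assertion.

On that neighbourhood, approximate $t\mapsto(z-t)^{-1}$ and $t\mapsto(z-t)^{-2}$ uniformly by polynomials. Since $\Lambda^{-1}$ and $U$ are polynomials, \eqref{eq:F2} gives the convergence at each $z\in Z$. It is uniform by equicontinuity.
\end{proof}

\subsection{Decoupling}\label{sec:dec}

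Let $\BC$ be any tuple of Hermitian matrices supported on $I\times I$, where $I$ is finite. Put $\cC:=a(\BC)$ and $\Gamma:=(G_\bw)_{II}$. Let $\iota$ be the inclusion of $\bigoplus_{v\in I}K_{c(v)}$ into the domain of $L_\bw$. Then $L_{\bw+\BC}=L_\bw-\iota\cC\iota^*$. For $z\notin\spec p(\bw)$ define
\[
D(z):=\cC^{-1}-\Gamma(z)\qquad\text{on the range of }\cC,
\]
where $\Gamma$ is compressed to that range.

The map $y\mapsto L_\bw^{-1}\iota y$ is a bijection from $\ker(1-\cC\Gamma)=\ker D$ onto $\ker L_{\bw+\BC}$, with inverse $\cC\iota^*$. Hence
\begin{equation}\label{eq:ker}
\dim\ker\big(z-p(\bw+\BC)\big)=\dim\ker D(z).
\end{equation}
If $D$ is invertible, extend its inverse by zero. Woodbury's identity reads
\begin{equation}\label{eq:wood}
L_{\bw+\BC}^{-1}=L_\bw^{-1}+L_\bw^{-1}\iota\,D^{-1}\iota^*L_\bw^{-1},\qquad D^{-1}=(1-\cC\Gamma)^{-1}\cC .
\end{equation}

For a marked tree $T$, let $\BC$ consist of the edges of $T$, and let $\bw$ consist of the other edges of $\widehat T$. These other edges form disjoint copies of the trees $\TT_c$, so $\Gamma=\BM$ exactly. Write $\cC_T$ for the corresponding $\cC$. A point $E\notin\cS_0$ then belongs to $\spec H_T$ if and only if
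\begin{equation}\label{eq:det}
\det\big(1-\cC_T\BM(E)\big)=0 .
\end{equation}

The next statement imposes no bound on the number or on the size of the entries of $\BC_n$.

\begin{proposition}\label{prop:dec}
Let $(\bw_n,I_n)$ be admissible, and let $\Delta\subset\R\setminus\cS_0$ be a compact interval. There is a sequence $\delta=\delta_n\to0$ such that the following holds for large $n$.

Let the nonzero entries of $\BC_n$ form a forest on $I_n$. Regard its components as marked trees, weighted by the moduli of the entries. Let $\Xi$ count the eigenvalues of $p(\bw_n+\BC_n)$ in $\Delta$, and let $\Xi^\circ:=\sum_T\mu_T$, summed over the components. Whenever $E<E'$ and $[E-\delta,E'+\delta]\subseteq\Delta$,
\begin{equation}\label{eq:sand}
\Xi^\circ\big((E+\delta,E'-\delta]\big)\le\Xi\big((E,E']\big)\le\Xi^\circ\big((E-\delta,E'+\delta]\big).
\end{equation}
If $g$ is a $C^1$ function and the $\delta$-neighbourhood of its support lies in $\Delta$, then
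\begin{equation}\label{eq:test}
|\Xi(g)-\Xi^\circ(g)|\le2\delta\|g'\|_\infty\,\Xi^\circ(\Delta).
\end{equation}
Finally, $\mu_T(\Delta)\le C|T|$ for every marked tree $T$, where $C$ depends only on $p$.
\end{proposition}

\begin{proof}
By \eqref{eq:mono} there is $c_0>0$ such that $\BM'\preceq-c_0$ on $\Delta$. By Lemma \ref{lem:res}, $\Gamma_n'$ is negative definite on $\Delta$ for large $n$. The ordered eigenvalues of $D(E)$ are thus continuous and strictly increasing in $E$. Let $\mathfrak n(E)$ be the number of negative ones. By \eqref{eq:ker},
\[
\Xi\big((E,E']\big)=\mathfrak n(E)-\mathfrak n(E').
\]

Define $D^\circ$ and $\mathfrak n^\circ$ in the same way, with $\BM$ in place of $\Gamma_n$. On a forest, the phases of the entries can be removed by multiplying each site by a scalar of modulus one, and this conjugation fixes $\BM$. So $D^\circ$ is unitarily equivalent to the direct sum of the matrices $\cC_T^{-1}-\BM$ of the components. The same argument now gives $\Xi^\circ((E,E'])=\mathfrak n^\circ(E)-\mathfrak n^\circ(E')$. It also gives $\mu_T(\Delta)\le\rank\cC_T\le C|T|$.

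Choose $\delta_n>0$ tending to zero with $c_0\delta_n\ge\sup_\Delta\|\Gamma_n-\BM\|$. Whenever $E\pm\delta\in\Delta$,
\[
\BM(E+\delta)\preceq\Gamma_n(E)\preceq\BM(E-\delta).
\]
These inequalities do not involve $\cC$. They imply $D^\circ(E-\delta)\preceq D(E)\preceq D^\circ(E+\delta)$, and hence
\[
\mathfrak n^\circ(E+\delta)\le\mathfrak n(E)\le\mathfrak n^\circ(E-\delta).
\]
This proves \eqref{eq:sand}. It also shows that $|\mathfrak n(E)-\mathfrak n^\circ(E)|\le\Xi^\circ((E-\delta,E+\delta])$. Since $\Xi(g)-\Xi^\circ(g)=\int g'\,(\mathfrak n-\mathfrak n^\circ)\,dE$, the bound \eqref{eq:test} follows.
\end{proof}

One consequence is that light edges of a tree can be ignored, uniformly in the weights of the other edges.

\begin{corollary}\label{cor:prune}
Let $k$ and $k'$ be finite, and let $\Delta$ be a compact interval disjoint from $\cS_k$. There is $\varepsilon>0$ such that every marked tree with $|T|\le k'$ and $\mu_T(\Delta)>0$ has a subtree with $k+1$ edges, all of weight greater than $\varepsilon$.
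\end{corollary}

\begin{proof}
Suppose that $T_n$ is a counterexample for $\varepsilon=1/n$. Let $I_n$ be its vertex set. Let $\BC_n$ consist of its edges of weight greater than $1/n$, and let $\bw_n$ consist of all other edges of $\widehat T_n$. Then $\bw_n$ is within $k'/n$ in norm of the tuple on disjoint copies of the $\TT_c$ rooted in $I_n$. Hence $(\bw_n,I_n)$ is admissible.

Every component of $\BC_n$ has at most $k$ edges, so $\Xi^\circ$ vanishes outside $\cS_k$. Apply \eqref{eq:sand} on an interval slightly larger than $\Delta$ and still disjoint from $\cS_k$. It gives $\mu_{T_n}(\Delta)=0$ for large $n$, a contradiction.
\end{proof}

\subsection{Computation of the limit}\label{sec:limit}

By Lemmas \ref{lem:graph} and \ref{lem:light}, Proposition \ref{prop:dec} applies with high probability to $\W=\BA+\BC$. It compares $\Xi_N$ with $\Xi_N^\circ:=\sum_T\mu_T$, summed over the tree components of $\cG_N$. It remains to see which trees occur.

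\begin{lemma}\label{lem:trees}
Let $x$ be regularly varying, and let $k\ge1$ and $\varepsilon>0$. Let $\psi$ be a bounded function of marked trees with $k$ edges that is invariant under isomorphism, continuous in the weights, and zero unless all weights exceed $\varepsilon$. Let $Z_N$ be the sum of $\psi(T)$ over the tree components of $\cG_N$ with $k$ edges.

If $N\kappa_N^k\to\infty$, then $Z_N/(N\kappa_N^k)\to\int\psi\,d\nu_k$ in probability. If $N\kappa_N^k\to\lambda\in(0,\infty)$, then $Z_N$ converges in distribution to $\sum_{T\in\Pi}\psi(T)$, with $\Pi$ as in Theorem \ref{thm:count}.
\end{lemma}

\begin{proof}
Call a set of $k$ entries a \emph{candidate} if its positions form a tree. Call it \emph{present} if all its weights exceed $\varepsilon$. Let $\tilde Z_N$ be the sum of $\psi$ over all candidates. There are $O(N^{k+1})$ candidates, and each is present with probability $O((\kappa_N/N)^k)$. Regular variation gives
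\[
\Exp\tilde Z_N=N\kappa_N^k\Big(\int\psi\,d\nu_k+o(1)\Big).
\]
A present candidate is a component unless another large entry touches it, which has conditional probability $O(N\beta_N)$. So $\Exp|\tilde Z_N-Z_N|=o(N\kappa_N^k)$.

Each candidate is independent of the family of those that share no entry with it. Two distinct candidates that share $j$ entries, where $1\le j<k$, share at least $j+1$ vertices. The expected number of such pairs with both members present is
\[
O\big(N^{2k+1-j}(\kappa_N/N)^{2k-j}\big)=O(N\kappa_N^{k+1}).
\]
Since $\kappa_N\to0$, we obtain $\Var\tilde Z_N=O(N\kappa_N^k)$. This proves the first assertion.

Now let $N\kappa_N^k\to\lambda$. Summed over the pairs that share an entry, equal pairs included, the product of the two probabilities of presence is $O(\kappa_N^{2k})$. Both error terms in the Chen--Stein bound \cite{AGG89} therefore tend to zero. So the numbers of present candidates of the different coloured and labelled shapes converge to independent Poisson variables. With high probability these candidates share no entry. Given the set of entries exceeding $\varepsilon$, their weights are i.i.d., and their law converges to $\varepsilon^\alpha\alpha h^{-\alpha-1}\one_{h>\varepsilon}\,dh$. This proves the second assertion.
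\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For part 1, by \eqref{eq:sand} and compactness, it suffices to show that $\Xi_N^\circ(\Delta)=0$ with high probability for each compact interval $\Delta$ disjoint from $\cS_k$. If $k=\infty$, this holds by definition.

Let $k<\infty$. By \eqref{eq:tail}, $N\beta_N\le N^{-1/(k+1)+o(1)}$. The expected number of subtrees of $\cG_N$ with $k+2$ edges is then $O(N(N\beta_N)^{k+2})=o(1)$. So with high probability every component has at most $k+1$ edges. Take $\varepsilon$ from Corollary \ref{cor:prune} with $k'=k+1$. The expected number of subtrees with $k+1$ edges, all of weight greater than $\varepsilon$, is
\[
O\Big(N\big(N\,\Prob(|x|>\varepsilon\sqrt N)\big)^{k+1}\Big)=o(1),
\]
again by \eqref{eq:tail}. This proves part 1.

For part 2, let $\mathcal O$ be an open set that meets $\cS_k$. Suppose first that it meets $\cS_0$. The deterministic indices in Lemma \ref{lem:light} are arbitrary. A union bound over them gives $N^{-1}\Tr f(\BA)\to\sum_c\gamma_c\Tr\langle f\rangle_c$ in probability, for every polynomial $f$. The empirical spectral measure of $p(\BA)$ thus converges to a measure whose support is $\cS_0$, because the limiting trace is faithful. Since $\rank(H_N-p(\BA))=O(|I_N|)=o(N)$ in probability, the empirical spectral measure of $H_N$ has the same limit. Hence $\mathcal O$ contains an eigenvalue with high probability.

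Otherwise $\mathcal O$ contains an eigenvalue $E\notin\cS_0$ of some $H_T$ with $1\le j:=|T|\le k$. Choose $\tau>0$ with $[E-3\tau,E+3\tau]\subset\mathcal O\setminus\cS_0$. The operator $H_T$ is norm continuous in the weights. So all trees of the same shape with nearby weights have an eigenvalue within $\tau$ of $E$. The assumption on $\alpha$ gives $N\kappa_N^j\to\infty$. By Lemma \ref{lem:trees}, such a tree is a component of $\cG_N$ with high probability. The lower bound in \eqref{eq:sand} then gives $\Xi_N((E-2\tau,E+2\tau])\ge1$.
\end{proof}

\section{Proof of Theorem \ref{thm:count}}\label{sec:count}

Let $\Delta$ be a compact interval disjoint from $\cS_{k-1}$, and let $g$ be a $C^1$ function supported in its interior. For $|T|=k$, put $\psi(T):=\mu_T(g)=\Tr g(H_T)$.

By Proposition \ref{prop:dec}, the rank of $g(H_T)$ is at most $Ck$. Hence $\psi$ is bounded and continuous in the weights. By Corollary \ref{cor:prune}, applied with $k-1$ in place of $k$, it vanishes unless all weights exceed some $\varepsilon>0$. Therefore $\rho_k(g)=\int\psi\,d\nu_k$ is finite. Since $\nu_k$ charges every nonempty open set of weights of every shape, the support of $\rho_k$ is $\cS_k\setminus\cS_{k-1}$.

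We now work on the event that $\cG_N$ is a forest. Components with fewer than $k$ edges do not contribute to $\Xi_N^\circ(g)$. In a component with more than $k$ edges, every edge lies in a subtree with $k+1$ edges. As $\mu_T(\Delta)\le C|T|$, such components contribute at most a constant times the number of these subtrees. The expectation of that number is
\[
O\big(N(N\beta_N)^{k+1}\big)=N^{1-(k+1)(\alpha/2-1)+o(1)}=o(N\kappa_N^k),
\]
where we used $\alpha>2$. Thus $\Xi_N^\circ(g)=Z_N+o_\Prob(N\kappa_N^k)$, with $Z_N$ as in Lemma \ref{lem:trees}.

The same argument on a slightly larger interval gives $\Xi_N^\circ(\Delta)=O_\Prob(N\kappa_N^k)$. By \eqref{eq:test},
\[
\Xi_N(g)=Z_N+o_\Prob(N\kappa_N^k).
\]
By linearity this holds for every $g\in C_c^1(\R\setminus\cS_{k-1})$. Such functions determine vague convergence, so both parts follow from Lemma \ref{lem:trees}.\qed

\section{Proof of Theorem \ref{thm:clt}}\label{sec:clt}

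We use the Efron--Stein inequality to show that $F:=\Tr(z-H_N)^{-1}$ is close to a sum of independent terms. For $e=(i,j,l)$, let $\W^e$ be $\W$ with that entry set to zero, and let $F^e$ be the corresponding trace. Put $\cC_e:=a(\W-\W^e)$. Let $\Gamma_e$ be the compression of $G_{\W^e}$ to $\{i,j\}$, which is independent of $w_e$.

Take the trace of the upper left block of \eqref{eq:wood} and use $G'=-UR^2U^*$. This gives
\begin{equation}\label{eq:diff}
F-F^e=-\Tr\big[(1-\cC_e\Gamma_e)^{-1}\cC_e\Gamma_e'\big].
\end{equation}
Let $\phi_e$ be the right-hand side with $M_{c(i)}\oplus M_{c(j)}$ in place of $\Gamma_e$. By the same computation, $\phi_e=\phi_T^p(z)$ for the tree $T$ formed by the single edge $e$.

Both $F-F^e$ and $\phi_e$ are traces of operators of bounded rank and of norm at most $2/|\Im z|$. They are therefore bounded by a constant. Moreover $\Tr\cC_e\BM'=0$, because $\cC_e$ has zero diagonal blocks. Hence
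\begin{equation}\label{eq:phi}
|\phi_e|\le C\min(|w_e|^2,1).
\end{equation}

\begin{lemma}\label{lem:bounded}
On $\Omega_N$, for large $N$, the operators $G_\W$ and $G_{\W^e}$ and their derivatives are bounded near $z$, uniformly in $e$. Moreover, $\Gamma_e(z)-\BM(z)$ and $\Gamma_e'(z)-\BM'(z)$ tend to zero in probability, uniformly in $e$.
\end{lemma}

\begin{proof}
Fix a closed disc around $z$ that avoids $\R$. By \eqref{eq:mono} and Lemma \ref{lem:res}, the imaginary part of $(G_\BA)_{II}$ is definite on this disc and bounded away from zero. Since $\cC^{-1}$ is Hermitian, $\|D^{-1}\|\le C$ whatever the values of the large entries. So \eqref{eq:wood} bounds $G_\W$. Removing one entry either changes $\BC$ or changes $\BA$ by at most $h_N$ in norm, so the same bound holds for $G_{\W^e}$. Cauchy's inequality bounds the derivatives.

Now take any sequence of positions $e$, and use $i,j$ as the deterministic indices in Lemma \ref{lem:light}. With high probability no large entry touches $i$ or $j$. By Lemma \ref{lem:res}, the blocks of $G_\BA$ between $\{i,j\}$ and the rest of $I_N$ then have norm $o(1)$. The correction term in \eqref{eq:wood} is therefore $o(1)$ on $\{i,j\}$, uniformly on the disc. Removing the entry $e$ changes $\BA$ by $o(1)$, and the second assertion follows.
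\end{proof}

By the Efron--Stein inequality,
\begin{equation}\label{eq:ES}
\Var\Big(F-\sum_e\phi_e\Big)\le\sum_e\Exp|F-F^e-\phi_e|^2 .
\end{equation}
The complement of $\Omega_N$ contributes $O(N^{-1})$ to the sum. Fix a small $\varepsilon>0$. We split the rest according to the size of $w_e$.

\emph{Entries with $|w_e|>\varepsilon$.} When $\Gamma_e$ is close to $\BM$, its imaginary part is definite, so $D^{-1}$ is bounded uniformly in $w_e$. Hence \eqref{eq:diff} is a Lipschitz function of $(\Gamma_e,\Gamma_e')$ near $(\BM,\BM')$, uniformly in $w_e$. By Lemma \ref{lem:bounded}, independence and boundedness, these entries contribute $o(N^2\Prob(|x|>\varepsilon\sqrt N))=o(N\kappa_N)$.

\emph{Entries with $|w_e|\le\varepsilon$.} Put
\[
Y_e:=\min\big\{1,\|(G_{\W^e}')_{ij}\|+\|(G_{\W^e}')_{ji}\|\big\},
\]
which is independent of $w_e$. On $\Omega_N$, expanding \eqref{eq:diff} and using \eqref{eq:phi} gives
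\[
|F-F^e-\phi_e|\le C|w_e|Y_e+C|w_e|^2 .
\]
We have $G_\W-G_{\W^e}=G_\W\cC_eG_{\W^e}$. So on $\Omega_N$, for any value of $w_e$,
\[
Y_e\le\|(G_\W')_{ij}\|+\|(G_\W')_{ji}\|+C|w_e|.
\]
The squared Hilbert--Schmidt norm of $G_\W'$ is $O(N)$ on $\Omega_N$. Hence $\sum_e\Exp Y_e^2=O(N)$, and independence gives $\sum_e\Exp|w_e|^2Y_e^2=O(1)$. By Karamata's theorem and $\alpha<4$,
\begin{equation}\label{eq:kar}
\sum_e\Exp|w_e|^4\one_{|w_e|\le\varepsilon}\le\big(C\varepsilon^{4-\alpha}+o(1)\big)N\kappa_N .
\end{equation}

Since $N\kappa_N\to\infty$ and $\varepsilon$ is arbitrary, the variance in \eqref{eq:ES} is $o(N\kappa_N)$. It remains to treat $\sum_e(\phi_e-\Exp\phi_e)$. Its terms are independent and bounded, so Lindeberg's condition holds on the scale $\sqrt{N\kappa_N}$, also for linear combinations over several pairs $(p,z)$.

Let $\tilde\phi_e$ correspond to $(\tilde p,\tilde z)$. By \eqref{eq:phi} we have $\Exp\phi_e=O(1/N)$, so $\sum_e\Exp\phi_e\,\Exp\tilde\phi_e=O(1)$. Regular variation, with \eqref{eq:phi} and \eqref{eq:kar} for the small weights, gives
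\[
\frac1{N\kappa_N}\sum_e\Exp\,\phi_e\tilde\phi_e\to\int\phi_T^p(z)\phi_T^{\tilde p}(\tilde z)\,\nu_1(dT).
\]
The Cram\'er--Wold device completes the proof.\qed

\section{Proof of Proposition \ref{prop:ex}}\label{sec:ex}

\emph{Part 1.} Call the vertices of colour $0$ columns and the others rows. Let $B$ be the $k\times k$ matrix with $B_{ab}=1-(k-\frac12)\delta_{ab}$. It is invertible and has a positive eigenvalue, while all its proper principal submatrices are negative definite.

On the columns, $p$ is the identity. On the rows, $E-p$ is the Schur complement of
\[
\mathcal L(E):=\begin{pmatrix}E&\mathcal X\\\mathcal X^*&B^{-1}\otimes1\end{pmatrix},\qquad\mathcal X:=(X_1,\dots,X_k),
\]
in which each row carries $\C$ and each column carries $\C^k$.

Evaluate $\mathcal L(E)$ on the trees $\TT_c$. At $y=E=0$ it is a direct sum of copies of $B^{-1}$ and of $\left(\begin{smallmatrix}0&e_a^*\\e_a&B^{-1}\end{smallmatrix}\right)$, so it is invertible. The root block of its inverse is $-1/B_{aa}>0$ at a row and $B$ at a column. By norm continuity, $E\notin\cS_0$ for all small $y$ and $|E|$. The root blocks are then a number $g>0$, common to all row colours by symmetry, and a matrix $M$ with the two sign properties of $B$.

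Let $\mathcal X_T$ be the part of $\mathcal X$ that comes from the edges of a marked tree $T$. By the argument that gave \eqref{eq:det}, $E\in\spec H_T$ if and only if
\begin{equation}\label{eq:ex}
1-g\,\mathcal X_T(M\otimes1)\mathcal X_T^*\quad\text{is singular.}
\end{equation}
If $|T|<k$, no column is adjacent in $T$ to all $k$ row colours. Then $\mathcal X_T(M\otimes1)\mathcal X_T^*\preceq0$, and \eqref{eq:ex} fails. Now let $T$ consist of one column joined to one row of each colour, with common weight $h$. The matrix in \eqref{eq:ex} is $1-gh^2M$, which is singular for a suitable $h$. Both conclusions hold for all $E$ near $0$, which proves part 1.

\begin{remark}
For the single Sample Covariance matrix $\gamma_0^{-1}X_1X_1^*$ the same criterion holds with a scalar $M$. The product $gM$ is a positive multiple of $Em(E)-1=\int t(E-t)^{-1}\mu_{\mathrm{MP}}(dt)$, where $m$ is the Stieltjes transform of the Marchenko--Pastur law $\mu_{\mathrm{MP}}$. This is the function that appears in the covariance kernel of \cite{Mal23}. It is negative for nonzero $E$ below the lower edge $a$, and positive above the upper edge. Hence $\cS_k=\{0\}\cup[a,\infty)$ for all $k\ge1$, in agreement with \cite{Tik15}.
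\end{remark}

\emph{Part 2.} Put $a_1:=\sigma_1+\frac12$ and $a_2:=\sigma_1-\frac12$. Then
\[
\|a_l\|=\tfrac32,\qquad a_l\sigma_3a_l=-\tfrac34\sigma_3,\qquad\sigma_3a_2\sigma_3=-a_1 .
\]
We have $\|\sum_la_l\otimes s_l\|\le6$. So on $\TT_1$ and on its truncations to finite depth, $p$ is inverted by a Neumann series, and the inverse has norm at most $1$. By the second identity and induction on the depth, the root block of the inverse is a nonnegative multiple of $\sigma_3$.

Eliminating the vertices of $\widehat T\setminus T$ from $H_T$ therefore leaves a finite matrix $B_T$. Its diagonal blocks are $\varrho\sigma_3$, for a constant $\varrho\ge7$, and an edge of label $l$ and weight $h$ carries the block $ha_l$. If $B_T$ is invertible, then so is $H_T$, and
\[
\|B_T^{-1}\|\le\|H_T^{-1}\|\le C(1+\|B_T^{-1}\|)
\]
with an absolute constant $C$.

Root $T$ at any vertex $v_0$, and eliminate its vertices starting from the leaves. The pivot at $v$ is $\varrho_v\sigma_3$, where
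\[
\varrho_v=\varrho+\frac34\sum_{v'\text{ child of }v}\frac{h_{vv'}^2}{\varrho_{v'}}\ge\varrho .
\]
So $B_T$ is invertible. Along a path $v_0,\dots,v_n$ with labels $l_j$ and weights $h_j$,
\[
(B_T^{-1})_{v_0v_n}=(-1)^n\frac{h_1\cdots h_n}{\varrho_{v_0}\cdots\varrho_{v_n}}\;\sigma_3a_{l_1}\sigma_3\cdots a_{l_n}\sigma_3 .
\]
Since $\varrho_{v_{j-1}}\varrho_{v_j}\ge\frac34h_j^2$, this block has norm at most $3^{n/2}/\varrho$. Hence $\|H_T^{-1}\|\le C(k+1)3^{k/2}$ whenever $|T|\le k$.

For the opposite bound, let $T$ be a path with $2n$ edges, alternating labels and common weight $h\to\infty$. The recursion gives $\varrho_{v_{2j}}\to(n-j+1)\varrho$ and $\varrho_{v_{2j-1}}\varrho_{v_{2j}}/h^2\to\frac34$. The matrix product is $\sigma_3(-a_1^2)^n$, which has norm $(9/4)^n$. The norm of $(B_T^{-1})_{v_0v_{2n}}$ thus tends to $3^n/((n+1)\varrho)$. Since $\dist(0,\cS_k)^{-1}=\sup_{|T|\le k}\|H_T^{-1}\|$, the two bounds prove part 2.\qed

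\appendix
\section{Appendix}

We state three known results and deduce from them the form of light-tailed strong convergence used above. In the first two, $C$ is a universal constant.

\begin{lemma}[\cite{BH16}]\label{lem:BvH}
Let $X$ be an $n\times n$ Hermitian matrix with zero diagonal. Suppose that its entries above the diagonal are independent, centred, of variance at most $\sigma^2/n$, and bounded by $R$. Then, for $t\ge0$,
\[
\Prob(\|X\|>C\sigma+t)\le Cn\,e^{-t^2/(CR^2)} .
\]
\end{lemma}

The bound in \cite{BH16} is for real symmetric matrices. The complex case follows by applying it to the symmetric dilations of the real and imaginary parts of the upper triangle.

\begin{lemma}[\cite{BBH23,BH24}]\label{lem:univ}
Let $X=Z_0+\sum_eZ_e$, where $Z_0$ is a deterministic $n\times n$ Hermitian matrix and the $Z_e$ are independent centred Hermitian matrices with $\|Z_e\|\le R$. Let $\sigma^2:=\|\Exp(X-Z_0)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. Let $X_{\mathrm{free}}$ be the sum of $Z_0$ and the $M_n(\C)$-valued semicircular element with covariance $B\mapsto\Exp(X-Z_0)B(X-Z_0)$. With probability at least $1-2ne^{-t}$, every eigenvalue of $X$ is within
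\[
C\big\{(v\sigma)^{1/2}(\log n)^{3/4}+vt^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big\}
\]
of the spectrum of $X_{\mathrm{free}}$.
\end{lemma}

\begin{lemma}[Linearization trick, \cite{HT05}]\label{lem:HT}
Let $\mathbf y_n$ be tuples of Hermitian matrices, and let $\mathbf y$ be a tuple of bounded self-adjoint operators. Suppose that, for every $\varepsilon>0$ and every affine pencil $\ell$ whose coefficients are Hermitian matrices over $\mathbb Q+\mathbf i\mathbb Q$, we have $\spec\ell(\mathbf y_n)\subseteq\spec\ell(\mathbf y)+(-\varepsilon,\varepsilon)$ for large $n$. Then $\limsup_n\|f(\mathbf y_n)\|\le\|f(\mathbf y)\|$ for every noncommutative polynomial $f$ with matrix coefficients.
\end{lemma}

\begin{lemma}\label{lem:strong}
Let $\BA'$ be as $\W$ in Definition \ref{def:model}, but with an entry law that may depend on $N$ and is centred, of variance one and bounded by $3N^{1/4}$. For every polynomial $f$ and every $\varepsilon>0$, with overwhelming probability
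\[
\|f(\BA')\|\le\|f(\bs)\|+\varepsilon .
\]
This is uniform over the partitions with prescribed sizes $|V_c|$.
\end{lemma}

\begin{proof}
Let $\ell$ be a self-adjoint affine pencil in the $\sw_l$ and $\sq_c$. For $X=\ell(\BA')$ we have $\sigma=O(1)$, $v=O(N^{-1/2})$ and $R=O(N^{-1/4})$. Apply Lemma \ref{lem:univ} with $t=(\log N)^2$. With overwhelming probability, $\spec\ell(\BA')$ lies within $o(1)$ of $\spec\ell(\mathbf S)$. Here $\mathbf S$ is the $M_N(\C)$-valued semicircular family with the covariance of $\BA'$.

This covariance preserves the span of the projections:
\[
\Exp\,A_l'Q_{c'}A_{l'}'=\delta_{ll'}\sum_c\frac{|V_{c'}|-\delta_{cc'}}N\,Q_c .
\]
Let $\bs_N$ be the tuple on the trees $\TT_c$ in which an edge from a parent of colour $c$ to a child of colour $c'$ has weight $((|V_{c'}|-\delta_{cc'})/N)^{1/2}$. Under the state $\sum_c(|V_c|/N)\langle\cdot\rangle_c$, the joint moments of $\bs_N$ and the projections equal those of $\mathbf S$ and the $Q_c$, since both are the same sum over non-crossing pairings. The trace on the algebra of $\mathbf S$ is faithful, so $\spec\ell(\mathbf S)\subseteq\spec\ell(\bs_N)$. Finally, $\bs_N\to\bs$ in norm.

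Given $D$, a diagonal argument now provides events of probability $1-O(N^{-D})$ along which the hypothesis of Lemma \ref{lem:HT} holds. That lemma gives the bound. The argument applies to every sequence of partitions, which gives the uniformity.
\end{proof}

\end{document}
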